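# Model-based Repayment Methods for Time-varying Constrained Online Convex Optimization: Bounded Violation on Every Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization (OCO) in which losses and constraints vary arbitrarily and feedback may be delayed. For a Slater margin $\varepsilon$, a constant delay $\tau$ and a horizon $T$, Liu, Xiao and Zhang obtained $\mathcal O(\sqrt{(\tau+1)T})$ regret and $\mathcal O((\tau+1)^{3/2}\sqrt T)$ constraint violation. Under the same assumptions, we develop model-based repayment methods (MRM) with regret $\mathcal O(\sqrt{(\tau+1)T}/\varepsilon)$ and violation $\mathcal O((\tau+1)/\varepsilon)$ on every time interval. The violation bound is independent of the horizon, the dimension and the number of constraints. The methods need no knowledge of $T$, $\tau$, $\varepsilon$ or the Slater point, and they extend to arbitrary out-of-order delays. We then prove matching dimension-free lower bounds, which reveal a threshold. With regret budget $r\sqrt{(\tau+1)T}$, the optimal violation is $\Theta((\tau+1)/\varepsilon)$ when $r\varepsilon$ exceeds a constant, and $\Theta(\sqrt{(\tau+1)T\log(1/(r\varepsilon))})$ when $r\varepsilon$ is below a smaller constant.

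## I. Introduction

In online convex optimization, a player commits to each decision before seeing the loss that it will incur. On a fixed feasible set, online gradient descent has $\mathcal O(\sqrt T)$ regret [1]. In applications such as network resource allocation, the constraints are also revealed after the decision, so constraint violation must be controlled as well. Violation accumulated over an interval is then unserved workload, and its maximum over all intervals is the buffer size that the system needs.

Long-term constraints that do not vary with time were introduced in [2], and Yu and Neely [3] obtained $\mathcal O(\sqrt T)$ regret with $\mathcal O(1)$ violation for them. Bounded violation is also available when the constraints vary slowly enough [4].

For arbitrarily varying constraints, Neely and Yu [5] proved $\mathcal O(\sqrt T)$ regret and violation under Slater's condition. Yi et al. [6] reached the same orders for the *hard* violation, which sums only the positive parts. Without Slater's condition, $\mathcal O(\sqrt T)$ regret is compatible with hard violation $\mathcal O(\sqrt T\log T)$ in general [7], [8], $\mathcal O(\sqrt T)$ in fixed dimension [9], and $\mathcal O(T^{1/3})$ in the plane [10].

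For a constant feedback delay $\tau\ge1$, Cao, Zhang and Poor [11] obtained $\mathcal O(\sqrt{\tau T})$ regret and $\mathcal O(\tau^{1/4}T^{3/4})$ violation. Our starting point is the model-based augmented Lagrangian method (MALM) of Liu, Xiao and Zhang [12]. With $p$ constraints and a small Slater margin $\varepsilon$, its regret is $\mathcal O(\sqrt{(\tau+1)T})$ and its violation is
$$\mathcal O\big(\sqrt p\,\varepsilon^{-1}\log(1/\varepsilon)\,(\tau+1)^{3/2}\sqrt T\big).$$
Other treatments of delay include [13]–[15]. Their worst-case violation bounds for arbitrarily varying constraints also grow with $T$.

Two standard devices already sharpen [12]. Interleaving $\tau+1$ copies of [5] or [6], as in [16], gives violation $\mathcal O(\sqrt{(\tau+1)T})$. If $T$ and $\varepsilon$ are known, tightening the constraints as in [2] can also make the sum at the final round nonpositive, but it leaves a bound of order $\sqrt T$ on intermediate intervals. To our knowledge, no horizon-independent bound on all intervals was known at $\mathcal O(\sqrt T)$ regret, even without delay.

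We make three contributions.

- **Bounded violation.** Under the assumptions of [12], MRM has $\mathcal O(\sqrt{(\tau+1)T}/\varepsilon)$ regret and $\mathcal O((\tau+1)/\varepsilon)$ violation on every interval. Its hard violation is simultaneously $\mathcal O(\sqrt{(\tau+1)T})$ for fixed $\varepsilon$.
- **Arbitrary delays.** The delays may be unknown and unequal. In the regret and interval bounds, $(\tau+1)T$ is then replaced by $T$ plus the total delay, and $\tau+1$ by the largest number of rounds awaiting feedback at one time.
- **Optimality.** The bound $\mathcal O((\tau+1)/\varepsilon)$ is optimal, and the factor $1/\varepsilon$ in the regret is necessary for bounded violation. If the regret bound must be independent of $\varepsilon$, as in [12], the optimal violation for small $\varepsilon$ is $\Theta(\sqrt{(\tau+1)T\log(1/\varepsilon)})$. A single parameter of MRM covers both regimes.

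Several ingredients come from earlier work. The models are those of [12], [17]. Multipliers proportional to the current violation appear in [18] and are combined with Slater's condition in [6]. Our growing proximal parameter plays a role similar to the exponential potential of [7]. A second learner that ignores the losses is used in the recovery phase of [19], and our shrinking target margin follows Gentile's large-margin algorithm [20]. Charging delays to the movement of the iterates follows [21]. What we add is a repayment rule that couples the two learners, together with its analysis under delay and the matching lower bounds.

Section II presents the problem and the method without delay. Section III treats arbitrary delays and proves the upper bounds. Section IV proves the lower bounds, and Section V concludes.

## II. Repayment Methods for Constrained OCO without Feedback Delay

### A. Problem Statement

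In round $t=1,2,\ldots$, the player chooses $x_t$ from a known closed convex subset $\mathcal C$ of a Euclidean space. It then receives a loss $f_t$ and constraint functions $g_t^{(1)},\ldots,g_t^{(p)}$. Write $g_t:=\max_i g_t^{(i)}$ and $[a]_+:=\max\{a,0\}$. As in [12], let $x^*$ minimize $\sum_{t\le T}f_t$ over the points of $\mathcal C$ that satisfy $g_t\le0$ for all $t\le T$, and define
$$\mathrm{Reg}(T):=\sum_{t=1}^T[f_t(x_t)-f_t(x^*)],\qquad \mathrm{Vio}^{(i)}(T):=\sum_{t=1}^Tg_t^{(i)}(x_t).$$
We bound two stronger measures, the interval violation and the hard violation:
$$W(T):=\max_{1\le a\le b\le T}\sum_{t=a}^bg_t(x_t),\qquad H(T):=\sum_{t=1}^T[g_t(x_t)]_+ .$$
They satisfy $\mathrm{Vio}^{(i)}(T)\le W(T)\le H(T)$. An interval measure of this kind is used in [7] for problems without losses.

**Assumption 1.** The diameter of $\mathcal C$ is at most $D$.

**Assumption 2.** On $\mathcal C$, each $f_t$ is convex and $\kappa_f$-Lipschitz, and each $g_t^{(i)}$ is convex and $\kappa_g$-Lipschitz.

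**Assumption 3.** There are $\widehat x\in\mathcal C$ and $\varepsilon_0>0$ with $g_t(\widehat x)\le-\varepsilon_0$ for all $t$.

Since $\mathcal C$ is known, we measure lengths in units of $D$, so that $\mathcal C$ has diameter at most $1$. Put
$$\kappa:=\max\{1,D\kappa_f,D\kappa_g\},\qquad \varepsilon:=\min\{1,\varepsilon_0\}.$$
In these units all the functions are $\kappa$-Lipschitz, and $g_t\le\kappa$ on $\mathcal C$. The algorithms use neither $\kappa$ nor $\varepsilon$. If $\kappa_f$ and $\kappa_g$ are known, dividing the losses by $D\kappa_f$ and the constraints by $D\kappa_g$ gives $\kappa=1$.

### B. Algorithm Development

The subproblems use models $F_{t,x}$ and $G_{t,x}$ of $f_t$ and $g_t$ at a reference point $x\in\mathcal C$.

**Assumption 4.** The models are convex and continuous on $\mathcal C$, and for all $u\in\mathcal C$,
$$f_t(x)-\kappa\|u-x\|\le F_{t,x}(u)\le f_t(u),\qquad g_t(x)-\kappa\|u-x\|\le G_{t,x}(u)\le g_t(u).$$

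These are the model properties used in [12, Assumption 4 and Section III-B], applied to the maximum of the $p$ constraint models. The uniform bound on the constraint models assumed there is not needed.

MRM maintains two points. The point $y$ seeks small loss, and the point $z$ seeks to satisfy the constraints with margin $1/\beta$. Violation caused by $y$ is recorded as a debt $\lambda$. The player repays this debt by moving its decision toward $z$.

Fix $\rho\in[1,\infty]$. Start from $y_1=z_1\in\mathcal C$, $\beta_1=1$ and $c_1=0$. The *$k$-th update* uses the functions of some round $s$ and an integer weight $\omega_k\ge1$. It sets
$$S_k:=\omega_1+\cdots+\omega_k,\qquad B_k:=\min\{\rho,\beta_k\},\qquad \alpha_k:=B_k\sqrt{S_k}+c_k, \tag{1}$$
and computes
$$y_{k+1}=\arg\min_{x\in\mathcal C}\Big\{F_{s,y_k}(x)+\frac{\alpha_k}{2\omega_k}[G_{s,y_k}(x)]_+^2+\frac{\alpha_k}2\|x-y_k\|^2\Big\}, \tag{2}$$
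$$c_{k+1}=c_k+\frac{\alpha_k}{\omega_k}[G_{s,y_k}(y_{k+1})]_+^2. \tag{3}$$
If $g_s(z_k)\le-1/\beta_k$, then $z_{k+1}=z_k$ and $\beta_{k+1}=\beta_k$. Otherwise the update is called *active*, and
$$\beta_{k+1}=\sqrt{\beta_k^2+\frac1{\omega_k}},\qquad z_{k+1}=\arg\min_{x\in\mathcal C}\Big\{G_{s,z_k}(x)+\frac{\omega_k\beta_{k+1}}2\|x-z_k\|^2\Big\}. \tag{4}$$
When the current index is $k$, the decision in round $t$ is
$$x_t=(1-\theta_t)y_k+\theta_tz_k,\qquad \theta_t=\begin{cases}\min\{1,\beta_k\lambda_t\},&\beta_k\le\rho,\\ 0,&\beta_k>\rho.\end{cases} \tag{5}$$

> **Algorithm 1: MRM for constrained OCO**
>
> Initialize as above and set $\lambda_1=0$. For $t=1,2,\ldots$:
> 1. Submit $x_t$ given by (5) with $k=t$.
> 2. Receive $f_t,g_t$ and perform update $t$ with $s=t$ and $\omega_t=1$.
> 3. Set $\lambda_{t+1}=\lambda_t-\theta_t/\beta_t+(1-\theta_t)[g_t(y_t)]_+$.

The next result is the zero-delay case of Theorems 2 and 3.

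**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 satisfies, for every $T\ge1$,*
$$\mathrm{Reg}(T)\le22\kappa^6\min\{\rho,4\kappa^2/\varepsilon\}\sqrt T.$$
*If $\rho\ge4\kappa^2/\varepsilon$, and in particular if $\rho=\infty$, then*
$$W(T)\le14\kappa^4/\varepsilon.$$
*For every $\rho\ge1$, we have $W(T)\le15\kappa^4/\varepsilon+11\kappa^3\sqrt{T\log(e+1/(\rho\varepsilon))}$.*

**Remark 1.** The choice $\rho=\infty$ needs no tuning and replaces the $\mathcal O(\sqrt T)$ violation of [12, Theorem 1] by a constant. The choice $\rho=1$ keeps the regret bound independent of $\varepsilon$, as it is in [12]. It reduces the coefficient of $\sqrt T$ in the violation from order $\sqrt p\,\varepsilon^{-1}\log(1/\varepsilon)$ to order $\sqrt{\log(1/\varepsilon)}$. Our numerical constants have not been optimized, and the one in the regret is larger than that of [12].

### C. Examples of Model

*Linearized model.* Take the linearizations of $f_t$ and $g_t$ at $x$, using subgradients of norm at most $\kappa$. Only one constraint attaining the maximum has to be linearized. Step (4) is then a projected subgradient step, and (2) has a single affine function inside the penalty, whatever the value of $p$.

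*Tighter models.* Any continuous convex function lying between such a linearization and the original function satisfies Assumption 4. This covers the quadratic-linearized, truncated and plain models of [12].

## III. Repayment Methods for Constrained OCO with Feedback Delays

### A. Problem Statement and Algorithm Development

Now the functions of round $s$ arrive after $x_{s+\tau_s}$ has been submitted, where the integers $\tau_s\ge0$ are arbitrary and unknown. A round is *pending* from the submission of its decision until its functions have been used in an update. Define
$$n_t:=\#\{s\le t:s+\tau_s\ge t\},\qquad \bar n:=\max_{t\le T}n_t,$$
and let $N$ be any number such that
$$N\ge\sum_{t=1}^Tn_t=T+\sum_{s=1}^T\min\{\tau_s,T-s\}.$$
For a constant delay $\tau$, we have $\bar n\le\tau+1$ and take $N=(\tau+1)T$.

> **Algorithm 2: MRM for constrained OCO with feedback delays**
>
> Initialize as in Algorithm 1 and set $k=1$. For $t=1,2,\ldots$:
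> 1. Record $t^-:=k$ and submit $x_t$ given by (5).
> 2. For each $s$ with $s+\tau_s=t$, in any order: let $\omega_k$ be the number of pending rounds, including $s$; perform update $k$ with round $s$; and increase $k$ by one.
> 3. With $h_s:=[g_s(y_{s^-})]_+$, set
> $$\lambda_{t+1}=\lambda_t-\frac{\theta_t}{\beta_{t^-}}+\sum_{s:\,s+\tau_s=t}(1-\theta_s)h_s. \tag{6}$$

Exactly $n_t$ rounds are pending just after $x_t$ is submitted. When all delays are zero, the algorithm is Algorithm 1.

Fix $T$ for the analysis. Delivering all remaining feedback at the end of round $T$ changes none of $x_1,\ldots,x_T$ and none of $n_1,\ldots,n_T$, so we assume that this happens. There are then exactly $T$ updates. Let $t^+$ be the index of the update that uses round $t$. The map $t\mapsto t^+$ is a permutation, the map $t\mapsto t^-$ is nondecreasing, and
$$\omega_k=\#\{t:t^-\le k\le t^+\}. \tag{7}$$
Sums without limits run from $1$ to $T$. The sequences $\beta_k$, $B_k$, $c_k$ and $\alpha_k$ are nondecreasing.

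### B. Properties of Model

Suppose that update $k$ uses round $s$. Abbreviate $F_k:=F_{s,y_k}$ and $G_k:=G_{s,y_k}$, and set
$$v_k:=[G_k(y_{k+1})]_+\le\kappa,\qquad q_k:=\frac{v_k^2}{\omega_k},\qquad m_k:=\|y_{k+1}-y_k\|,$$
$$\Delta_k(u):=\|u-y_k\|^2-\|u-y_{k+1}\|^2.$$
Apply Lemma 6 of the Appendix to (2). The multiplier there is $\mu_k=\alpha_kv_k/\omega_k$, and $\mu_kG_k(y_{k+1})=\alpha_kq_k$. Hence, for all $u\in\mathcal C$,
$$F_k(y_{k+1})-F_k(u)+\alpha_kq_k\le\mu_kG_k(u)+\frac{\alpha_k}2\Delta_k(u). \tag{8}$$
The same lemma with $u=y_k$, together with Assumption 4, gives $\alpha_km_k^2\le\kappa(1+\mu_k)m_k$. Thus $\omega_km_k\le\kappa(\omega_k/\alpha_k+v_k)$, and
$$v_k+\kappa\omega_km_k\le d_k:=\kappa^2\Big(\frac{\omega_k}{\alpha_k}+2v_k\Big). \tag{9}$$

For an active update, apply Lemma 6 to (4) with $\sigma=0$. The choice $u=z_k$ gives
$$\|z_{k+1}-z_k\|\le\frac{\kappa}{\omega_k\beta_{k+1}}. \tag{10}$$
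The choice $u=\widehat x$, with Assumptions 3 and 4 and the inequality $\kappa r-ar^2/2\le\kappa^2/(2a)$, gives
$$g_s(z_k)+\varepsilon\le\frac{\kappa^2}{2\omega_k\beta_{k+1}}+\frac{\omega_k\beta_{k+1}}2\big(\|\widehat x-z_k\|^2-\|\widehat x-z_{k+1}\|^2\big). \tag{11}$$

### C. Performance Analysis

We first relate the weights to the delays.

**Lemma 1.** *We have $\omega_k\le\bar n\le\sqrt{2N}$, $S_T\le N$ and $\sum_k\omega_k/\sqrt{S_k}\le2\sqrt N$.*

*Proof.* The number of pending rounds starts and ends at zero. Submission $t$ raises it from $n_t-1$ to $n_t$, and update $k$ lowers it from $\omega_k$ to $\omega_k-1$. Each level is crossed equally often in the two directions, so $(\omega_k)$ is a rearrangement of $(n_t)$. This gives $\omega_k\le\bar n$ and $S_T\le N$. Each of $1,\ldots,\bar n$ occurs among the $n_t$, so $\bar n^2/2\le N$. Finally, $\omega_k/\sqrt{S_k}\le2(\sqrt{S_k}-\sqrt{S_{k-1}})$, where $S_0=0$. ∎

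The next lemma shows that the target margin $1/\beta_k$ never falls far below $\varepsilon$, and that the total amount by which $z$ misses its target is bounded. Define
$$e_t:=\big[g_t(z_{t^-})+1/\beta_{t^-}\big]_+ .$$

**Lemma 2.** *Under Assumptions 1–4, $\beta_{T+1}\le4\kappa^2/\varepsilon$ and $\sum_te_t\le13\kappa^4\bar n/\varepsilon$.*

*Proof.* Write $\beta:=\beta_{T+1}$ and $\delta_k:=\beta_{k+1}-\beta_k$. If update $k$ uses round $s$, let $\ell_k:=[g_s(z_k)+1/\beta_k]_+$. Both $\delta_k$ and $\ell_k$ vanish at inactive updates.

At an active update, $1/\omega_k=\delta_k(\beta_k+\beta_{k+1})$ and $\beta_{k+1}\le\sqrt2\beta_k$. Therefore
$$\frac1{\omega_k\beta_{k+1}}\le2\delta_k,\qquad\frac1{\omega_k\beta_k}\le\frac52\delta_k. \tag{12}$$
Add $1/\beta_k$ to both sides of (11), divide by $\omega_k\ge1$ and use (12):
$$\frac{\ell_k+\varepsilon}{\omega_k}\le\Big(\kappa^2+\frac52\Big)\delta_k+\frac{\beta_{k+1}}2\big(\|\widehat x-z_k\|^2-\|\widehat x-z_{k+1}\|^2\big).$$
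Sum over the active updates. The terms $1/\omega_k$ add up to $\beta^2-1$. The last term vanishes at inactive updates, so Lemma 7 bounds its sum by $\beta/2$. Since $\varepsilon\le1\le\kappa$,
$$\sum_k\frac{\ell_k}{\omega_k}+\varepsilon\beta^2\le\varepsilon+\Big(\kappa^2+\frac52\Big)(\beta-1)+\frac\beta2\le4\kappa^2\beta. \tag{13}$$
This proves the first claim.

By (10), (12) and $\beta_k\ge1$, every update satisfies
$$\kappa\|z_{k+1}-z_k\|+\frac1{\beta_k}-\frac1{\beta_{k+1}}\le3\kappa^2\delta_k.$$
Hence $e_t\le\ell_{t^+}+3\kappa^2\sum_{k=t^-}^{t^+-1}\delta_k$. Summing over $t$ and using (7) and (13), we get
$$\sum_te_t\le\sum_k\ell_k+3\kappa^2\sum_k\omega_k\delta_k\le\bar n(7\kappa^2\beta-\varepsilon\beta^2)\le\frac{49\kappa^4\bar n}{4\varepsilon}.\qquad∎$$

Let $B:=\min\{\rho,4\kappa^2/\varepsilon\}$, so that $1\le B_k\le B$. Let $T_0$ be the last $t\le T$ with $\beta_{t^-}\le\rho$. It exists because $\beta_1=1$. The first case of (5) applies exactly when $t\le T_0$.

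The debt, including the part not yet reported to the player, is
$$Q_t:=\sum_{s<t}\Big[(1-\theta_s)h_s-\frac{\theta_s}{\beta_{s^-}}\Big].$$
We show that it stays bounded and that the total amount of mixing is controlled by the violation of $y$.

**Lemma 3.** *Under Assumptions 1–4, $0\le Q_t\le\kappa\bar n$ for $t\le T_0+1$, and*
$$\sum_t\theta_t\le\sum_tB_{t^-}h_t+\kappa B\bar n.$$

*Proof.* By (5) and (6), induction gives $\lambda_t\ge0$ and $0\le\theta_t/\beta_{t^-}\le\lambda_t$. Equation (6) also gives
$$Q_t=\lambda_t+\sum_{s<t:\ s+\tau_s\ge t}(1-\theta_s)h_s\ge0.$$
Let $t\le T_0$. If $\theta_t=1$, then $Q_{t+1}\le Q_t$. If $\theta_t<1$, then $\theta_t/\beta_{t^-}=\lambda_t$, so
$$Q_{t+1}=\sum_{s\le t:\ s+\tau_s\ge t}(1-\theta_s)h_s\le\kappa n_t.$$
Since $Q_1=0$, the first claim follows by induction.

For $t\le T_0$ we have $\theta_t=B_{t^-}[(1-\theta_t)h_t+Q_t-Q_{t+1}]$, and for $t>T_0$ we have $\theta_t=0$. Lemma 7 gives $\sum_{t\le T_0}B_{t^-}(Q_t-Q_{t+1})\le\kappa B\bar n$, which proves the second claim. ∎

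The following lemma accounts for the movement of $y$ between a decision and its feedback.

**Lemma 4.** *Under Assumptions 1–4, for every nonnegative nondecreasing sequence $(b_k)$,*
$$\sum_tb_{t^-}h_t\le\sum_kb_kd_k,\qquad\sum_tf_t(y_{t^-})\le\sum_k\big[F_k(y_{k+1})+d_k\big].$$

*Proof.* Use Lipschitz continuity to pass from $y_{t^-}$ to $y_{t^+}$, and then Assumption 4 at $y_{t^+}$. This yields
$$h_t\le v_{t^+}+\kappa\sum_{k=t^-}^{t^+}m_k,\qquad f_t(y_{t^-})\le F_{t^+}(y_{t^++1})+\kappa\sum_{k=t^-}^{t^+}m_k.$$
Multiply the first inequality by $b_{t^-}$, which is at most $b_k$ for $k\ge t^-$. Now sum both inequalities over $t$. By (7), each $m_k$ occurs $\omega_k$ times, and (9) completes the proof. ∎

We can now bound the regret.

**Theorem 2.** *Under Assumptions 1–4, Algorithm 2 satisfies, for all delays and every $T\ge1$,*
$$\mathrm{Reg}(T)\le22\kappa^6\min\{\rho,4\kappa^2/\varepsilon\}\sqrt N.$$

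*Proof.* Take $u=x^*$ in (8), so that $G_k(u)\le0$. By (3), $\sum_k\alpha_kq_k=c_{T+1}$. By Lemmas 7 and 1,
$$\sum_k\alpha_k\Delta_k(x^*)\le\alpha_T\le B\sqrt N+c_{T+1}.$$
Since the models lie below the losses,
$$\sum_kF_k(y_{k+1})-\sum_tf_t(x^*)\le\frac{B\sqrt N}2-\frac{c_{T+1}}2. \tag{14}$$
By (5), $f_t(x_t)\le f_t(y_{t^-})+\kappa\theta_t$. Combine this with (14), Lemma 3 and Lemma 4 for $b_k=B_k$. As $1+\kappa B_k\le2\kappa B_k$, we obtain
$$\mathrm{Reg}(T)\le\frac{B\sqrt N}2-\frac{c_{T+1}}2+2\kappa\sum_kB_kd_k+\kappa^2B\bar n. \tag{15}$$
The arithmetic–geometric mean inequality gives
$$4\kappa^3B_kv_k\le\frac{\alpha_kq_k}2+\frac{8\kappa^6B_k^2\omega_k}{\alpha_k}.$$
Moreover, $B_k/\alpha_k\le1/\sqrt{S_k}$. From (9) and Lemma 1 it follows that
$$2\kappa\sum_kB_kd_k\le\frac{c_{T+1}}2+(2\kappa^3+8\kappa^6B)\sum_k\frac{\omega_k}{\sqrt{S_k}}\le\frac{c_{T+1}}2+20\kappa^6B\sqrt N.$$
Substitute this into (15) and use $\bar n\le\sqrt{2N}$. The claim follows because $\frac12+20+\sqrt2<22$. ∎

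Lemmas 2 and 3 suffice for bounded interval violation. One more estimate is needed for small $\rho$ and for the hard violation. Define
$$\Lambda(r):=\log\Big(e+\frac{\bar nT}{r\varepsilon N}\Big).$$

**Lemma 5.** *Under Assumptions 1–4, if $k_0\le T$ and $B_{k_0}\ge r\ge1$, then*
$$\sum_{k=k_0}^Td_k\le11\kappa^3\sqrt{N\Lambda(r)}+\frac{\kappa^2\bar n}\varepsilon.$$

*Proof.* Let $A:=\bar nT/(\varepsilon\sqrt N)$. Call an index $k\in\{k_0,\ldots,T\}$ *early* if $c_k<A$ and *late* otherwise. Each class is an interval, possibly empty.

For a late index, take $u=\widehat x$ in (8). Assumptions 1–4 give $G_k(\widehat x)\le-\varepsilon$ and $F_k(\widehat x)-F_k(y_{k+1})\le2\kappa$. Dividing by $\alpha_k\ge A$, we find
$$\frac{\varepsilon v_k}{\omega_k}\le\frac{2\kappa}A+\frac{\Delta_k(\widehat x)}2.$$
The last term telescopes, so
$$\sum_{k\text{ late}}v_k\le\frac{\bar n}\varepsilon\Big(\frac{2\kappa T}A+\frac12\Big)=2\kappa\sqrt N+\frac{\bar n}{2\varepsilon}. \tag{16}$$

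For an early index, put $w_k:=q_k\sqrt{S_k/N}\in[0,\kappa^2]$. Since $\alpha_k\ge\sqrt{S_k/N}\,(r\sqrt N+c_k)$, equation (3) implies
$$r\sqrt N+c_{k+1}\ge(1+w_k)(r\sqrt N+c_k).$$
Multiply these inequalities over all early indices except the last. The product of the factors $1+w_k$ is then at most $1+A/(r\sqrt N)\le e^{\Lambda(r)}$. We also have
$$w_k\le(1+w_k)\log(1+w_k)\le2\kappa^2\log(1+w_k).$$
Including the last early index, we get $\sum_{k\text{ early}}w_k\le2\kappa^2\Lambda(r)+\kappa^2\le3\kappa^2\Lambda(r)$. The Cauchy–Schwarz inequality and Lemma 1 now yield
$$\Big(\sum_{k\text{ early}}v_k\Big)^2\le\Big(\sum_k\frac{\omega_k}{\sqrt{S_k}}\Big)\Big(\sqrt N\sum_{k\text{ early}}w_k\Big)\le6\kappa^2N\Lambda(r). \tag{17}$$
Finally, $\sum_k\omega_k/\alpha_k\le2\sqrt N$. Insert this, (16) and (17) into (9), and use $2+2(2+\sqrt6)<11$. ∎

**Theorem 3.** *Under Assumptions 1–4, Algorithm 2 satisfies the following for all delays and every $T\ge1$.*

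*(i) If $\rho\ge4\kappa^2/\varepsilon$, and in particular if $\rho=\infty$, then*
$$W(T)\le\frac{14\kappa^4\bar n}\varepsilon.$$

*(ii) For every $\rho\ge1$,*
$$W(T)\le\frac{15\kappa^4\bar n}\varepsilon+11\kappa^3\sqrt{N\Lambda(\rho)},\qquad H(T)\le\frac{14\kappa^4\bar n}\varepsilon+11\kappa^3\sqrt{N\Lambda(1)}.$$

*Proof.* By convexity of $g_t$,
$$g_t(x_t)\le(1-\theta_t)h_t+\theta_t\Big(e_t-\frac1{\beta_{t^-}}\Big)\le Q_{t+1}-Q_t+e_t. \tag{18}$$
By Lemmas 2 and 3, the sum of $g_t(x_t)$ over any interval contained in $[1,T_0]$ is at most
$$\kappa\bar n+13\kappa^4\bar n/\varepsilon\le14\kappa^4\bar n/\varepsilon.$$
If $\rho\ge4\kappa^2/\varepsilon$, Lemma 2 gives $T_0=T$, which proves (i). The bound on $W(T)$ in (ii) also follows whenever $T_0=T$.

Suppose that $T_0<T$, and let $k_0:=(T_0+1)^-$, so that $B_{k_0}=\rho$. For $t>T_0$ we have $g_t(x_t)\le h_t$. Apply Lemma 4 with $b_k=\mathbf 1\{k\ge k_0\}$, and then Lemma 5:
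$$\sum_{t>T_0}h_t\le\sum_{k=k_0}^Td_k\le11\kappa^3\sqrt{N\Lambda(\rho)}+\frac{\kappa^2\bar n}\varepsilon.$$
Splitting an arbitrary interval at $T_0$ gives the bound on $W(T)$.

Finally, (18) implies $[g_t(x_t)]_+\le h_t+e_t$. The bound on $H(T)$ follows from Lemma 2, Lemma 4 with $b_k=1$, and Lemma 5 with $k_0=r=1$. ∎

In the setting of [12], with constant delay $\tau$, the choice $\rho=\infty$ therefore gives
$$\mathrm{Reg}(T)\le\frac{88\kappa^8}\varepsilon\sqrt{(\tau+1)T},\qquad \mathrm{Vio}^{(i)}(T)\le W(T)\le\frac{14\kappa^4(\tau+1)}\varepsilon$$
for all $T$ at once. In that setting we also have $\Lambda(r)\le\log(e+1/(r\varepsilon))$.

**Remark 2 (Long intervals).** Let $\rho=\infty$. Run Algorithm 2 unchanged, but submit $x_t':=(1-t^{-1/2})x_t+t^{-1/2}z_{t^-}$. This adds at most $2\kappa\sqrt T$ to the regret. By (18) and Lemma 2,
$$g_t(x_t')\le(1-t^{-1/2})(Q_{t+1}-Q_t)+e_t-\frac{\varepsilon}{4\kappa^2\sqrt T}.$$
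Applying Lemma 7 to the sequence $\kappa\bar n-Q_t$ shows that every interval $I\subseteq[1,T]$ satisfies
$$\sum_{t\in I}g_t(x_t')\le\frac{14\kappa^4\bar n}\varepsilon-\frac{\varepsilon|I|}{4\kappa^2\sqrt T}.$$
In particular, $\mathrm{Vio}^{(i)}(T)\le0$ whenever $\sqrt T\ge56\kappa^6\bar n/\varepsilon^2$.

**Remark 3 (Strongly convex losses).** Suppose that the losses are $\iota$-strongly convex in the normalized units. Use the linearized model, $\rho=\infty$ and $\alpha_k=\iota k$. The proofs of Lemmas 2–4 and Theorem 3(i) do not use the form of $\alpha_k$, so $W(T)\le14\kappa^4\bar n/\varepsilon$ still holds.

Now $F_k(x^*)\le f_s(x^*)-\frac\iota2\|x^*-y_k\|^2$. The distance terms in (8) therefore telescope, and the right side of (14) becomes $-\sum_k\alpha_kq_k$. Using $4\kappa^3Bv_k\le\alpha_kq_k+4\kappa^6B^2\omega_k/\alpha_k$ in the proof of Theorem 2 gives
$$\mathrm{Reg}(T)\le\frac{6\kappa^6B^2\bar n(1+\log T)}\iota+\kappa^2B\bar n,\qquad B=\frac{4\kappa^2}\varepsilon.$$
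Thus bounded interval violation is compatible with logarithmic regret.

## IV. Lower Bounds

Fix $T$, a constant delay $\tau$ and a margin $\varepsilon$. Write $n:=\tau+1$ and assume that
$$\sqrt{n/T}\le\varepsilon\le1/4. \tag{19}$$
An *admissible instance* is a set $\mathcal C$, in any dimension, with a sequence of functions fixed in advance that satisfies Assumptions 1–3 with $D=\kappa_f=\kappa_g=1$ and $\varepsilon_0=\varepsilon$. Algorithms may be randomized and may know $\mathcal C$, $T$, $\tau$ and $\varepsilon$.

**Theorem 4.** *Assume (19).*

*(i) Every algorithm has an admissible instance with $\mathbb E\,W(T)\ge n/(32\varepsilon)$.*

*(ii) Let $r\ge1$ and $r\varepsilon\le1/256$. If an algorithm has $\mathbb E\,\mathrm{Reg}(T)\le r\sqrt{nT}$ on all admissible instances, then on one of them*
$$\mathbb E\,\mathrm{Vio}^{(1)}(T)\ge\frac1{64}\sqrt{nT\log\frac1{r\varepsilon}}.$$

*The instances can be chosen with $p=1$ and affine functions.*

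*Proof.* As is usual for delay lower bounds, we group the rounds into consecutive blocks of length $n$ and keep the functions constant on each block. Block $m$ uses an independent uniform sign $\xi_m$. Its first feedback arrives after its last decision, so all decisions in block $m$ are independent of $\xi_m$. It suffices to prove the bounds on average over $\xi$.

(i) We adapt the classical mistake bound construction for linear classification with a margin. Let $M:=\lfloor1/(16\varepsilon^2)\rfloor$. By (19), $M\ge1/(32\varepsilon^2)$ and $nM\le T$. Let $\mathcal C$ be the ball of radius $1/2$ about the origin of $\mathbb R^M$, and let all losses be zero.

Put $g_t(w)=\varepsilon-\xi_mw_m$ in block $m\le M$, and $g_t\equiv-\varepsilon$ afterwards. The point $2\varepsilon\xi$ lies in $\mathcal C$ and has margin $\varepsilon$. The expected sum of the constraint values over the first $nM$ rounds is $nM\varepsilon\ge n/(32\varepsilon)$.

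(ii) *Parameters.* Put $R:=r\sqrt{nT}$, and let $K$ be the largest integer with $8^Kr\varepsilon\le1/32$. Then $1\le K\le8^K\le\varepsilon^{-2}\le T/n$. Define
$$L:=\Big\lfloor\frac T{nK}\Big\rfloor\ge\frac T{2nK},\qquad A_j:=6\cdot4^jR,\qquad a_j:=\frac{A_j}{nL}\qquad(0\le j\le K).$$
Since $R/T\le r\varepsilon$ and $2K\le2^K$, we have $a_j\le12K4^Kr\varepsilon\le6\cdot8^Kr\varepsilon<1$.

*Instances.* Divide the first $KL$ blocks into phases $1,\ldots,K$ of $L$ blocks each. Let
$$\mathcal C:=\big\{x=\tfrac13(s,q,w):\ s\in[0,1],\ q\in\mathbb R_+^K,\ \|q\|\le1,\ w\in\mathbb R^{KL},\ \|w\|\le1\big\}.$$
Its diameter is at most $\sqrt7/3<1$. If block $m$ belongs to phase $j$, its constraint is
$$g_t(x)=\frac16\Big(\frac{q_j}{\sqrt L}-\xi_mw_m\Big)-\varepsilon s.$$
After the last phase, $g_t(x)=-\varepsilon s$.

For $k=1,\ldots,K$, the instance $\mathcal I_k$ has these constraints. Its loss is $(s-a_jq_j)/6$ in each phase $j\le k$, and $s/6$ in all later rounds. All gradients with respect to $x$ have norm at most $1$. The point with $s=1$, $q=0$, $w=0$ has margin $\varepsilon$. Hence $\mathcal I_k$ is admissible for every $\xi$.

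Consider the point with $s=0$, with $q$ the $k$-th unit vector, and with $w_m=\xi_m/\sqrt L$ for the blocks of phase $k$ and $w_m=0$ otherwise. It belongs to $\mathcal C$ and makes every constraint zero. Its total loss on $\mathcal I_k$ is $-A_k/6$.

*Consequences of small regret.* Write $x_t=\frac13(s_t,q_t,w_t)$. Let $\bar q_j\in[0,1]$ be the expected average of the $j$-th coordinate of $q_t$ over phase $j$ on $\mathcal I_K$. It has the same value on $\mathcal I_k$ for $k\ge j$, because these instances agree through phase $j$. The regret guarantee on $\mathcal I_k$ gives
$$\mathbb E_{\mathcal I_k}\sum_ts_t-\sum_{j=1}^kA_j\bar q_j+A_k\le6R=A_0.$$
Consequently,
$$\mathbb E_{\mathcal I_k}\sum_ts_t+A_k(1-\bar q_k)\le\sum_{j=0}^{k-1}A_j\le\frac{A_k}3.$$
Both terms on the left are nonnegative. Thus $\bar q_k\ge2/3$ for every $k$, and $\mathbb E_{\mathcal I_K}\sum_ts_t\le A_K/3$.

*Violation.* On $\mathcal I_K$, the terms containing $\xi_m$ have mean zero. Therefore
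$$\mathbb E\,\mathrm{Vio}^{(1)}(T)\ge\frac{nK\sqrt L}9-2\cdot4^K\varepsilon R\ge\frac{\sqrt{nTK}}{13}-\frac{\sqrt{nT}}{32}\ge\frac{\sqrt{nTK}}{22}.$$
By maximality of $K$, we have $1/(r\varepsilon)<256\cdot8^K\le2048^K$, so $K\ge\frac18\log\frac1{r\varepsilon}$. Since $22\sqrt8<64$, the proof is complete. ∎

Let $W^*(r)$ be the infimum of the worst-case value of $\mathbb E\,W(T)$ over all algorithms whose expected regret is at most $r\sqrt{(\tau+1)T}$ on every admissible instance.

**Corollary 1.** *Under (19), for $r\ge22$ and with universal constants,*
$$W^*(r)=\begin{cases}\Theta\Big(\sqrt{(\tau+1)T\log\frac1{r\varepsilon}}\Big),&r\varepsilon\le1/256,\\[6pt] \Theta\big((\tau+1)/\varepsilon\big),&r\varepsilon\ge88.\end{cases}$$
*The first line also holds when $W(T)$ is replaced by $\max_i\mathrm{Vio}^{(i)}(T)$.*

*Proof.* The lower bounds are Theorem 4. For the upper bounds, run Algorithm 2 with $\rho=r/22$. Here $\kappa=1$, so Theorem 2 gives the required regret. If $r\varepsilon\ge88$, then $\rho\ge4/\varepsilon$ and Theorem 3(i) applies. If $r\varepsilon\le1/256$, apply Theorem 3(ii), using $n/\varepsilon\le\sqrt{nT}$ and $\log(e+22/(r\varepsilon))\le2\log(1/(r\varepsilon))$. ∎

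## V. Conclusion

Under Slater's condition, arbitrarily varying constraints can be satisfied up to a horizon-independent error on every interval while the regret remains of order $\sqrt T$. The optimal error is linear in the delay and in the inverse margin. Reaching it requires regret of order $\sqrt{(\tau+1)T}/\varepsilon$, and MRM is also optimal when the regret budget is a sufficiently small fraction of this amount.

Two questions remain. Corollary 1 locates the threshold only up to a constant factor and does not describe the range $1/256<r\varepsilon<88$. Also, the lower bounds use dimensions that grow with $T$ or $1/\varepsilon$, so a better dependence on $\varepsilon$ may be possible in fixed dimension.

## Appendix: Two Auxiliary Lemmas

Both lemmas are standard. We include their short proofs.

**Lemma 6.** *Let $F,G$ be continuous and convex on $\mathcal C$, and let $x\in\mathcal C$, $\alpha>0$ and $\sigma\ge0$. Let $x^+$ minimize $F+\frac\sigma2[G]_+^2+\frac\alpha2\|\cdot-x\|^2$ over $\mathcal C$, and put $\mu:=\sigma[G(x^+)]_+$. Then, for all $u\in\mathcal C$,*
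$$F(x^+)-F(u)+\mu\big(G(x^+)-G(u)\big)\le\frac\alpha2\big(\|u-x\|^2-\|u-x^+\|^2-\|x^+-x\|^2\big).$$

*Proof.* For $\eta\in[0,1]$, let $x_\eta:=(1-\eta)x^++\eta u$ and
$$J(\eta):=(1-\eta)F(x^+)+\eta F(u)+\frac\sigma2\big[(1-\eta)G(x^+)+\eta G(u)\big]_+^2+\frac\alpha2\|x_\eta-x\|^2.$$
By convexity of $F$ and $G$ and monotonicity of $[\cdot]_+^2$, the value $J(\eta)$ is at least the objective at $x_\eta$, which is at least $J(0)$. Hence
$$0\le J'(0)=F(u)-F(x^+)+\mu\big(G(u)-G(x^+)\big)+\alpha\langle x^+-x,u-x^+\rangle.$$
Now use $2\langle x^+-x,u-x^+\rangle=\|u-x\|^2-\|u-x^+\|^2-\|x^+-x\|^2$. ∎

**Lemma 7.** *If $0\le a_1\le\cdots\le a_m$ and $w_1,\ldots,w_{m+1}\in[0,M]$, then $\sum_{k=1}^ma_k(w_k-w_{k+1})\le a_mM$.*

*Proof.* The sum equals $a_1w_1+\sum_{k=2}^m(a_k-a_{k-1})w_k-a_mw_{m+1}$, which is at most $a_mM$. ∎
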